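\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbf X}
\newcommand{\y}{\mathbf y}
\newcommand{\x}{\mathbf x}
\newcommand{\I}{\mathbf I}
\newcommand{\G}{\mathbf G}
\newcommand{\Z}{\mathbf Z}
\newcommand{\D}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\ba}{\mathbf a}
\newcommand{\g}{\mathbf g}
\newcommand{\bbeta}{{\boldsymbol\beta}}
\newcommand{\bh}{\boldsymbol{\hat\beta}}
\newcommand{\beps}{{\boldsymbol\varepsilon}}
\newcommand{\Xa}{\mathbf X_{\mathrm{augm}}}
\newcommand{\E}{\mathbb E}

\title{Implicit ridge regularization by random predictors\\ can be read off the interpolation equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
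Kobak, Lomond and Sanchez proved that minimum-norm least squares turns into ridge regression when many random low-variance predictors are appended to a linear model. Their proof solves for the estimator, passes to the limit in a matrix inverse, and converts the result into the ridge formula. Here we show that there is no need to solve for the estimator. The equation stating that the model fits the training data already shows that the original coefficients are \emph{exactly} a ridge estimator, for a response that differs from the true one by a vanishing amount. This gives almost sure convergence of both coefficients and predictions, with no additional assumptions. The argument is unchanged by an explicit penalty of either sign. We use this to give a short rigorous proof of the same authors' second claim, that the optimal penalty in their spiked covariance model is negative when $n\ll p$.
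\end{abstract}

\section{Introduction}

A linear model that fits its training data perfectly can still be strongly regularized. Given an $n\times p$ predictor matrix $\X$ and a response $\y\in\mathbb R^n$, the ridge estimator $\bh_\lambda$ with penalty $\lambda>0$ \citep{hoerl} minimizes $\|\y-\X\bbeta\|^2+\lambda\|\bbeta\|^2$. It is the unique solution of the normal equations
\begin{equation}\label{eq:normal}
(\X^\top\X+\lambda\I)\bh_\lambda=\X^\top\y .
\end{equation}
\citet[Theorem~1]{kobak} showed that the penalty can be replaced by noise. If one appends $q$ random columns $\X_q$ with entries of variance $\lambda/q$ and takes the ordinary least squares (OLS) solution of minimum norm, one recovers ridge regression as $q\to\infty$.

Their proof is short, and it is the simplest one we know of. It writes the estimator using the formula for the pseudo-inverse. It then finds the limit of $(\X\X^\top+\X_q\X_q^\top)^{-1}$ from the law of large numbers and the continuity of inversion. Finally, it recognizes this limit by deriving the identity
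\begin{equation}\label{eq:push}
\X^\top(\X\X^\top+\lambda\I)^{-1}=(\X^\top\X+\lambda\I)^{-1}\X^\top .
\end{equation}
We keep the law of large numbers and dispense with the other three ingredients. Specifically, we show that:
\begin{enumerate}[(i)]
\item both parts of the theorem follow from multiplying the interpolation equation once by a vector and once by $\X^\top$;
\item the same two steps bound the error at finite $q$, uniformly in $\X$, even in the presence of an explicit penalty;
\item as a consequence, in the spiked model of \citet{kobak} with $p\to\infty$, a negative penalty beats all non-negative ones if the signal-to-noise ratio exceeds the covariance between predictors.
\end{enumerate}

Item (i) is the main point of this paper and is complete by the end of Section~\ref{sec:main}. Item (iii) replaces an order-of-magnitude argument in \citet{kobak}. The phenomena themselves are by now well studied \citep{tsigler,bmr,lecue,wu}; our contribution is the proof. The Discussion compares it with this literature.

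\section{Results}

\subsection{The augmented model}

Let $\xi_{ij}$, for $0\le i\le n$ and $j\ge1$, be i.i.d.\ with mean $0$ and variance $1$. Multiply the first $q$ columns of this array by $\sqrt{\lambda/q}$. Rows $1,\dots,n$ form the matrix $\X_q$, and row $0$ forms the vector $\x_q$ that extends a test point. The products $\xi_{ij}\xi_{kj}$ are i.i.d.\ in $j$, with mean $1$ if $i=k$ and $0$ otherwise. The strong law of large numbers therefore gives, almost surely,
\begin{equation}\label{eq:lln}
\D:=\X_q\X_q^\top-\lambda\I\to0,\qquad \X_q\x_q\to0 .
\end{equation}
These are the same two limits that \citet{kobak} use. We write $\delta=\|\D\|$ for the operator norm. Nothing is assumed about $n$, $p$, the rank of $\X$, or the dependence between the array and $(\X,\y)$.

Let $\bh_{\mathrm{augm}}$ be the minimum-norm OLS estimator for $\Xa=[\X\;\;\X_q]$. It lies in the row space of $\Xa$, because a component in the kernel would increase the norm without changing the fit. As usual, $\bh_0$ denotes the minimum-norm OLS estimator for $\X$ itself.

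\subsection{Random predictors act as a ridge penalty}\label{sec:main}

\begin{theorem}[\citealp{kobak}]\label{thm:main}
Let $\lambda\ge0$ and $\x\in\mathbb R^p$. Let $\bh_q$ consist of the first $p$ coordinates of $\bh_{\mathrm{augm}}$, and let $\hat y_{\mathrm{augm}}=[\x^\top\;\x_q^\top]\,\bh_{\mathrm{augm}}$. Then, almost surely as $q\to\infty$,
\[
\bh_q\to\bh_\lambda\qquad\text{and}\qquad \hat y_{\mathrm{augm}}\to\x^\top\bh_\lambda .
\]
\end{theorem}

\begin{proof}
If $\lambda=0$, the added predictors are zero and there is nothing to prove. Otherwise $\delta<\lambda$ for large $q$, so $\X_q$ has rank $n$ and the augmented model fits $\y$ exactly. Write $\bh_{\mathrm{augm}}=\Xa^\top\ba$. Then $\bh_q=\X^\top\ba$, and the exact fit reads
\begin{equation}\label{eq:fit}
\y=\X\bh_q+\lambda\ba+\D\ba .
\end{equation}
Multiplying by $\ba^\top$ gives $\ba^\top\y\ge\|\bh_q\|^2+(\lambda-\delta)\|\ba\|^2$, so $\|\ba\|\le\|\y\|/(\lambda-\delta)$ stays bounded. Multiplying by $\X^\top$ gives
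\begin{equation}\label{eq:exact}
(\X^\top\X+\lambda\I)\bh_q=\X^\top(\y-\D\ba).
\end{equation}
Thus $\bh_q$ is the ridge estimator for the response $\y-\D\ba$, which tends to $\y$ by \eqref{eq:lln}. The ridge estimator is a fixed linear function of the response, so $\bh_q\to\bh_\lambda$. By \eqref{eq:lln} again, $\hat y_{\mathrm{augm}}=\x^\top\bh_q+(\X_q\x_q)^\top\ba\to\x^\top\bh_\lambda$.
\end{proof}

\subsection{Implicit and explicit penalties add up}\label{sec:add}

Now fit the augmented model with an explicit penalty $\mu$, of either sign, such that the total penalty $\nu=\lambda+\mu$ exceeds $\delta$. Then $\Xa\Xa^\top+\mu\I$ is positive definite. The ridge estimator, understood as the solution of the normal equations within the row space, is $\Xa^\top\ba$ with $(\Xa\Xa^\top+\mu\I)\ba=\y$. For $\mu\le0$ this agrees with the singular value formula used by \citet{kobak}.

Let $\bh_{q,\mu}=\X^\top\ba$ be its first $p$ coordinates. The equation for $\ba$ is \eqref{eq:fit} with $\nu$ in place of $\lambda$, so the same two multiplications give
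\begin{equation}\label{eq:bound}
\|\ba\|\le\frac{\|\y\|}{\nu-\delta},\qquad
\|\bh_{q,\mu}-\bh_\nu\|\le\frac{\|\D\ba\|}{2\sqrt\nu}\le\frac{\delta\,\|\y\|}{2\sqrt\nu\,(\nu-\delta)} .
\end{equation}
Here we used that the map $\y\mapsto\bh_\nu$ has singular values $d/(d^2+\nu)\le1/(2\sqrt\nu)$, where $d$ runs over the singular values of $\X$. The bounds are deterministic: they hold for any appended matrix $\X_q$ with $\|\X_q\X_q^\top-\lambda\I\|=\delta<\nu$.

\subsection{Negative optimal penalty in the spiked covariance model}

In the model of \citet{kobak}, the $n$ samples are independent, with $\x\sim\mathcal N(0,\boldsymbol\Sigma)$, $\boldsymbol\Sigma=\I+\rho\mathbf 1\mathbf 1^\top$, and $y=\x^\top\bbeta+\varepsilon$ for independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$. The vector $\bbeta$ is proportional to $\mathbf 1$ and satisfies $\bbeta^\top\boldsymbol\Sigma\bbeta=\alpha\sigma^2$. We fix $n$ and $\rho,\alpha,\sigma>0$, and let $p\to\infty$.

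In this subsection $\lambda$ denotes the explicit penalty. The risk conditional on the training predictors is
\[
R_p(\lambda)=\sigma^2+\E\big[(\bh_\lambda-\bbeta)^\top\boldsymbol\Sigma(\bh_\lambda-\bbeta)\bigm|\X\big].
\]
Let $s=1+\rho p$ be the top eigenvalue of $\boldsymbol\Sigma$.

\begin{theorem}\label{thm:spike}
Let $\alpha>\rho$, and put $\lambda_*=s(1/\alpha-1/\rho)<0$.
\begin{enumerate}[(a)]
\item With probability tending to one, $\X\X^\top+\lambda_*\I$ is positive definite and $R_p(\lambda_*)<\inf_{\lambda\ge0}R_p(\lambda)$.
\item For all large $p$, the expected risk $\E R_p$ has a positive right derivative at $0$, and $\E R_p(\lambda)>\E R_p(0)$ for every $\lambda>0$.
\end{enumerate}
If instead $\alpha<\rho$, this derivative is negative for all large $p$.
\end{theorem}

The idea is that the model has one useful predictor, whose best penalty is $1/\alpha$, while the remaining predictors already supply the penalty $1/\rho$.

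\begin{proof}
Rescale the response so that $\sigma=1$. Rotate the predictors so that $\bbeta$ points along the first axis, and divide them by $\sqrt s$. The penalty becomes $\mu=\lambda/s$, the predictor matrix becomes $[\g\;\;\Z/\sqrt s]$, and $\y=\sqrt\alpha\,\g+\beps$. Here $\g,\beps\in\mathbb R^n$ and $\Z\in\mathbb R^{n\times(p-1)}$ have independent standard normal entries. Use the same $\g$ and $\beps$ for all $p$, and take the columns of $\Z$ from one infinite sequence. Then $\G=\Z\Z^\top/s\to\I/\rho$ almost surely.

This is the situation of Section~\ref{sec:add}, with the single original predictor $\g$ and total penalty $\nu=1/\rho+\mu$. The first coordinate of a test point has variance $1$ and the others have variance $1/s$, so
\begin{equation}\label{eq:risk}
r_p(\mu):=R_p(s\mu)=1+\E_\beps\big[(\g^\top\ba-\sqrt\alpha)^2+\ba^\top\G\ba/s\big].
\end{equation}
Ridge regression on $\g$ alone has coefficient $\g^\top\y/(\|\g\|^2+\nu)$. Its risk $f$ satisfies
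\begin{equation}\label{eq:f}
f(\nu)=1+\frac{\alpha\nu^2+\|\g\|^2}{(\nu+\|\g\|^2)^2},\qquad
f'(\nu)=\frac{2\|\g\|^2(\alpha\nu-1)}{(\nu+\|\g\|^2)^3}.
\end{equation}
By \eqref{eq:bound}, almost surely $r_p(\mu)-f(\nu)\to0$ uniformly over $\nu\ge\min(1/\alpha,1/\rho)$.

(a) The penalty $\lambda_*$ corresponds to $\nu=1/\alpha$, which eventually exceeds $\delta$. This gives positive definiteness. Non-negative penalties correspond to $\nu\ge1/\rho>1/\alpha$. Since $f$ is strictly increasing on $[1/\alpha,\infty)$, almost surely
\[
R_p(\lambda_*)\to f(1/\alpha),\qquad \inf_{\lambda\ge0}R_p(\lambda)\to f(1/\rho)>f(1/\alpha).
\]

(b) We check that, for $\mu\ge0$ and any $\alpha$, the convergence survives differentiation and expectation. With $\bH=(\g\g^\top+\G+\mu\I)^{-1}$ we have $\ba=\bH\y$ and $\partial_\mu\ba=-\bH^2\y$. By \eqref{eq:risk}, $r_p$ and $r_p'$ are polynomials in $1/s$ and the entries of $\g,\G,\bH$, with coefficients independent of $p$ and $\mu$. Replacing $1/s$, $\G$, $\bH$ by $0$, $\I/\rho$, $\bH_\infty=(\g\g^\top+\nu\I)^{-1}$ turns them into $f(\nu)$ and $f'(\nu)$. Moreover,
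\[
\|\bH\|\le\|\G^{-1}\|,\qquad\|\bH_\infty\|\le\rho,\qquad \bH-\bH_\infty=\bH(\I/\rho-\G)\bH_\infty .
\]
Hence almost surely $r_p'(\mu)-f'(\nu)\to0$ uniformly in $\mu\ge0$. Also, $|r_p|$, $|r_p'|$, $|f|$ and $|f'|$ are all bounded, for $\mu\ge0$, by one fixed polynomial in $\|\g\|$, $\operatorname{Tr}\G$ and $\operatorname{Tr}\G^{-1}$.

The diagonal entries of $\G$ are distributed as $\chi^2_{p-1}/s$. Those of $\G^{-1}$ are distributed as $s/\chi^2_{p-n}$, because $1/[(\Z\Z^\top)^{-1}]_{ii}$ is the squared distance from row $i$ of $\Z$ to the span of the other rows. For each fixed integer $k$, positive or negative, $\E(\chi^2_m)^k=2^k\Gamma(m/2+k)/\Gamma(m/2)\sim m^k$ as $m\to\infty$. The dominating polynomial is therefore bounded in $L^2$ for large $p$, and so is uniformly integrable.

We may thus differentiate under the expectation and pass to the limit. With $F(\mu)=\E f(1/\rho+\mu)$,
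\[
\E r_p\to F\quad\text{and}\quad(\E r_p)'\to F'\qquad\text{uniformly on }[0,\infty).
\]
By \eqref{eq:f}, $F'$ is continuous and has the sign of $\alpha(1/\rho+\mu)-1$. Taking $\mu=0$ proves both claims about the derivative. If $\alpha>\rho$, then $F'>0$ on $[0,\infty)$. So for large $p$ the function $\E r_p$ is strictly increasing on $[0,1]$, while $\inf_{\mu\ge1}\E r_p(\mu)\ge F(1)-o(1)>\E r_p(0)$.
\end{proof}

Part (a) is stated for the conditional risk because, as \citet{kobak} point out, rare small singular values can make the expected risk diverge at negative penalties. Their parameters, $\alpha=10$ and $\rho=0.1$, satisfy our hypothesis. Theorem~\ref{thm:spike} does not treat the boundary case $\alpha=\rho$, and it does not locate the dimension at which the sign changes.

\section{Discussion}

\subsubsection*{Summary and related work}

We have proved Theorem~\ref{thm:main} by showing that the interpolating model satisfies the ridge normal equations with a perturbed response. The tools are classical. Expanding the estimator in the training rows is the dual representation of \citet{kimeldorf} and \citet{saunders}. Viewing an approximate solution as the exact solution for nearby data is the idea of backward error analysis \citep{wilkinson}. Our multiplication by $\X^\top$ uses the same associativity that lies behind \eqref{eq:push}, but applies it to a single vector.

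The closed form $\X^\top(\X\X^\top+\X_q\X_q^\top)^{-1}\y$ used by \citet{kobak} is also the starting point of later work on noise predictors \citep{liao,ullah}. \citet{muthukumar} observed that ridge regression is minimum-norm interpolation with a scaled identity matrix appended, which is an instance of \eqref{eq:fit} with $\D=0$. The closest relatives of \eqref{eq:exact} are the descriptions of the leading coordinates of an interpolator as a ridge-type estimator \citep{tsigler,bmr,lecue}. There the loss is weighted by the inverse Gram matrix of the remaining predictors. In \eqref{eq:exact} the ridge problem is left intact and the error is moved into the response. Those works obtain risk bounds for growing $n$, which we do not attempt.

Conditions for a zero or negative optimal penalty have been derived when $n$ and $p$ grow proportionally \citep{wu,richards,patil}, and \citet{tsigler} give non-asymptotic bounds for negative penalties in spiked models. Two calculations are close in spirit to Theorem~\ref{thm:spike}. \citet{ullah} subtract an implicit penalty from the optimal one in a model with added noise observations. \citet{ranade} obtain a negative tuned penalty in a deterministic, noiseless single-spike design with exactly orthogonal nuisance components.

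\subsubsection*{Bounding the dual vector vs.\ finding its limit}

The original proof finds the limit of $\ba$, whereas ours only needs $\ba$ to be bounded. This is a weaker requirement. Our argument works whenever $\X_q\X_q^\top\succeq c\I$ for some fixed $c>0$, $\X^\top\D\to0$ and $\X_q\x_q\to0$, since the first multiplication then gives $\|\ba\|\le\|\y\|/c$. Under these conditions the inverse in the original proof need not converge. An example is $\X=(1,0)^\top$, $\x_q=0$ and $\X_q\X_q^\top=\operatorname{diag}(\lambda,\,2+(-1)^q)$.

\subsubsection*{Other ways of drawing the random predictors}

\citet{kobak} do not say how the matrices $\X_q$ for different $q$ are related. We used a single rescaled array, which is the setting where their appeal to the strong law applies. Since our proof uses only \eqref{eq:lln}, it covers every other scheme in which their two limits hold. If the array is redrawn for each $q$ from the same standardized law, then \eqref{eq:lln} holds in probability, and hence so do both conclusions.

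Some convention of this kind is necessary. Suppose the entries of $\X_q$ equal $\pm q\sqrt\lambda$ with probability $1/(2q^3)$ each, and $0$ otherwise. They have mean $0$ and variance $\lambda/q$, but $\mathbb P(\X_q\ne0)\le n/q^2$. By the Borel--Cantelli lemma, $\X_q=0$ and $\bh_q=\bh_0$ for all large $q$.

\end{document}
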